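# Tractable regularizations of conjunctive features: a dichotomy for bounded arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separability problem asks whether the labeled entities of a database can be linearly separated by conjunctive feature queries. It is known to be tractable when the features have bounded generalized hypertree width. We determine which structural restrictions on the features have this effect, for schemas of bounded arity that are given as part of the input. We consider every class of query hypergraphs that is definable in monadic second-order logic, hereditary, and closed under disjoint unions. Assuming FPT ≠ W[1], separability is solvable in polynomial time if and only if the class has bounded treewidth and satisfies a combinatorial condition that we call splitting. The same criterion governs the classification of new entities. Every tractable case is solved by a pebble game with finitely many states, and the criterion is decidable from a definition of the class and a bound on its treewidth. For example, β-acyclic features are tractable. Under the same assumption, outerplanar features and features of bounded pathwidth are not.

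*Keywords:* Classification, Conjunctive queries, Separability, Dichotomy, Pebble games

## 1. Introduction

*Context* In the framework of Kimelfeld and Ré [11], the entities of a relational database are described by the queries that select them, and a linear classifier is trained on the resulting vectors. A basic question is *separability*: does a given query language contain features with which the training labels can be reproduced? For conjunctive queries (CQs) this question is coNP-complete [11].

Barceló, Baumgartner, Dalmau and Kimelfeld [1] proposed to *regularize* the features by restricting their structure. They showed that bounding the generalized hypertree width makes separability tractable. They also showed that new entities can then be classified in polynomial time, even though the features may be exponentially large. Their algorithms use the existential cover game of Chen and Dalmau [4]; the corresponding game for treewidth is studied in [7,2]. They asked how far these results extend to other restrictions under which queries can be evaluated efficiently.

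*The problem* For query *evaluation* over schemas of bounded arity, Grohe's theorem [9] identifies the tractable restrictions: assuming FPT ≠ W[1], they are those of bounded treewidth up to equivalence. We seek the corresponding theorem for separability.

The answer has to be different. Separability quantifies over infinitely many features, so shrinking the language can make the problem harder. Automata theory gives a familiar instance: comparing two states by tree-shaped tests is simulation, which is tractable, whereas comparing them by words is PSPACE-complete [18].

*Our proposal* The pebble games above work because a branch of a tree decomposition can be repeated without increasing the width. When several subqueries compete for one position, a feature can therefore contain all of them, and no choice has to be made.

We turn this observation into a criterion. Call a set of variables *duplicable* if it can be copied any number of times without leaving the class. The class is *splitting* if, for some constant $c$, any $c$ variables inside a duplicable set can be divided by a duplicable subset of that set.

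*Our results* We fix a bound on the arity and let the schema be part of the input. We consider classes of hypergraphs that are definable in monadic second-order logic (MSO), hereditary, and closed under disjoint unions. The last condition makes the features closed under conjunction. Examples include all minor-closed graph classes that are closed under disjoint unions. For every such class we prove the following (Theorems 3.1 and 6.1).

- If the class has bounded treewidth and is splitting, then separability and classification are solvable in polynomial time.
- Otherwise, neither problem is solvable in polynomial time unless FPT = W[1].
- Given a defining sentence and a treewidth bound, one can decide which case applies.

Table 1 lists some consequences. Its first six rows form an increasing chain of classes. Evaluation is tractable for all six, but the complexity of separability alternates.

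**Table 1.** Separability and classification for bounded arity, with the schema as part of the input. "Hard" means not in PTIME unless FPT = W[1].

| Structure of the features | Complexity |
|---|---|
| disjoint unions of paths | hard |
| forests | PTIME (known) |
| outerplanar | hard |
| treewidth at most 2 | PTIME (known) |
| planar and of treewidth at most 3 | hard |
| treewidth at most 3 | PTIME (known) |
| pathwidth at most $k$, for $k\ge1$ | hard |
| β-acyclic | PTIME |

*Techniques and related work* The main difficulty is the lower bound for classes of bounded treewidth. Grohe's theorem says nothing about them, and the reduction has to defeat every query in the class, whatever its size. We show that a query can hedge between alternatives only by repeating subqueries in a tree-like way. If the class is not splitting, some large set of variables must be chosen without hedging, and we encode a clique in this choice.

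Duplication along separations, and the term *duplicable*, appear in Liu's work on extremal homomorphism counts [13]. We use nested duplications. The lower bound also uses restricted dualities [14], centered colorings [15], a standard encoding of cliques by set covers (see [10,12]), and Selman's argument on selectors [16].

The closest general result we know concerns *counting*. Seppelt [17] showed that indistinguishability by homomorphism counts is in randomized polynomial time for every MSO-definable graph class of bounded treewidth. Our theorem shows that Boolean features behave differently, unless FPT = W[1].

*Organization of the paper* Section 2 fixes notation and Section 3 states the dichotomy. Sections 4 and 5 prove its two halves. Section 6 shows how to decide and apply the criterion, and Section 7 concludes.

## 2. Preliminaries

*Databases and homomorphisms* Throughout, $r\ge2$ is fixed and all relation symbols have arity at most $r$. A *database* $D$ is a finite set of facts, and $\mathsf{dom}(D)$ is the set of elements that occur in them. A *homomorphism* maps elements to elements so that facts go to facts. We write $D\to D'$ if one exists, $\sqcup$ for disjoint union, and $[n]$ for $\{1,\dots,n\}$.

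*Features and classifiers* The *entities* of $D$ are the elements of a distinguished unary relation $\eta$. A *feature* is a constant-free CQ $q(x)$ that contains the atom $\eta(x)$. It *selects* an entity $a$ if some homomorphism from its atoms to $D$ maps $x$ to $a$.

A *statistic* is a finite sequence of features. It assigns to each entity a vector over $\{1,-1\}$ that records which features select it. A *training database* $(D,\lambda)$ labels each entity with $1$ or $-1$. A statistic and a linear threshold function *separate* $(D,\lambda)$ if the function maps the vector of each entity to its label.

*Shapes* A *shape* is a finite hypergraph $G=(V,E)$ whose edges have between 2 and $r$ vertices. The shape of a feature has the existential variables as vertices. Each atom with at least two existential variables contributes the set of these variables as an edge. As in [1,4], the free variable is left out. The shape of a database is defined in the same way, using all its elements.

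Two vertices are *adjacent* if they share an edge. Connectivity, treewidth and minors refer to this adjacency graph, and $N(Y)$ is the set of vertices outside $Y$ that have a neighbor in $Y$. An *elimination forest* is a rooted forest on $V$ in which any two adjacent vertices are in the ancestor relation.

A shape $(V',E')$ is a *restriction* of $(V,E)$ if $V'\subseteq V$, $E'\subseteq E$, and every set $e\cap V'$ with $e\in E$ and $|e\cap V'|\ge2$ is contained in an edge of $E'$. For graphs, the restrictions are the induced subgraphs.

*Complexity* An *fpt algorithm* runs in time $f(k)\cdot\mathrm{poly}$, where $k$ is the parameter and $f$ is computable. The assumption FPT ≠ W[1] says that no such algorithm decides whether a graph has a clique of size $k$.

## 3. The separability problem for a regularizer

*The framework* We study the following restrictions on features.

**Definition 3.1** *(Regularizers).* A *regularizer* is a nonempty class $\mathcal H$ of shapes that is closed under isomorphism, restrictions and disjoint unions. It is *definable* if it is defined by an MSO sentence that may quantify over sets of vertices and sets of edges. We write $\mathbf{CQ}(\mathcal H)$ for the class of features whose shape is in $\mathcal H$.

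The two problems below are taken from [11,1].

> **Problem:** $\mathcal H$-Sep
> **Input:** A training database $(D,\lambda)$
> **Question:** Is it separated by a statistic over $\mathbf{CQ}(\mathcal H)$ and a linear threshold function?

> **Problem:** $\mathcal H$-Cls
> **Input:** A positive instance $(D,\lambda)$ of $\mathcal H$-Sep and a database $D'$
> **Output:** A labeling $\lambda'$ of $D'$ such that one statistic over $\mathbf{CQ}(\mathcal H)$ and one linear threshold function separate both $(D,\lambda)$ and $(D',\lambda')$

*Duplication* Let $\mathcal L$ be a family of vertex sets of a shape $G$, and put $\mathcal L(v)=\{Y\in\mathcal L: v\in Y\}$. Each $s\in[n]^{\mathcal L}$ defines a copy $\iota_s(G)$ of $G$ by

$$\iota_s(v)=\big(v,\ s|_{\mathcal L(v)}\big).$$

Let $G^{\mathcal L}_n$ be the union of these copies. For a single set $Y$ we write $G^Y_n$; this shape consists of $n$ copies of $G$ glued together outside $Y$. The *cells* of $\mathcal L$ are the classes of vertices $v$ with the same set $\mathcal L(v)$.

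**Definition 3.2** *(Splitting).* Let $\mathcal H$ be a regularizer and $G\in\mathcal H$.

- A family $\mathcal L$ is *duplicable* if $G^{\mathcal L}_n\in\mathcal H$ for all $n$. A set $Y$ is duplicable if $\{Y\}$ is.
- A set $Y$ *splits* a set $U$ if it contains some, but not all, of its vertices.
- For $c\ge2$, the class $\mathcal H$ is *$c$-splitting* if, for every $G\in\mathcal H$, every duplicable set $X$ of $G$, and every $U\subseteq X$ with $|U|=c$, some duplicable $Y\subseteq X$ splits $U$. It is *splitting* if it is $c$-splitting for some $c$.

**Example 3.1.** Let $\mathcal H$ consist of the outerplanar shapes. Let $G$ be a long cycle and let $X$ contain all its vertices but one. Then $X$ is duplicable, since cycles glued at one vertex form an outerplanar graph. Every component of a nonempty proper subset of $X$ has two neighbors, so three copies of it produce a $K_{2,3}$ minor. Hence $\mathcal H$ is not splitting. □

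Our main result is the following.

**Theorem 3.1.** *Let $\mathcal H$ be a definable regularizer.*

1. *If $\mathcal H$ has bounded treewidth and is splitting, then $\mathcal H$-Sep and $\mathcal H$-Cls can be solved in polynomial time.*
2. *Otherwise, neither problem can be solved in polynomial time unless* FPT = W[1].

*Item 2 holds for every decidable regularizer, definable or not.*

Both halves use the next two lemmas.

**Lemma 3.2.** *The following statements hold.*

1. *For nonempty sets $I_Y\subseteq[n]$, the union of the copies $\iota_s(G)$ with $s\in\prod_{Y\in\mathcal L}I_Y$ is a restriction of $G^{\mathcal L}_n$. In particular, subfamilies of duplicable families are duplicable, and $G^{\mathcal L}_n\in\mathcal H$ implies $G^{\mathcal L}_m\in\mathcal H$ for $m\le n$.*
2. *If $G'=(V',E')$ is a restriction of $G$, then $(G')^{Y\cap V'}_n$ is a restriction of $G^Y_n$.*
3. *If $\mathcal L$ is duplicable, then so is the family of connected components of its members.*

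**Proof.** For (1), take an edge $\iota_s(e)$ and move each coordinate $s(Y)\notin I_Y$ into $I_Y$. This changes none of the vertices of the edge that lie in the smaller union. Item (2) follows by applying the definition of a restriction in each copy.

For (3), an edge meets at most one component of each member. Giving the components separate coordinates therefore produces an isomorphic shape. If a set now occurs several times, item (1) removes the extra coordinates. □

**Lemma 3.3.** *Suppose that the shapes in $\mathcal H$ have treewidth less than $t$, and let $\mathcal L$ be a duplicable family of nonempty connected sets. Then every member has fewer than $t$ neighbors. Moreover, any two members are either nested, or disjoint and nonadjacent.*

**Proof.** No shape in $\mathcal H$ has a $K_{t,t}$ minor. If $|N(Y)|\ge t$, then contracting the copies of $Y$ in $G^Y_t$ gives such a minor.

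If $Y,Z$ violate the second claim, take a shortest path in $Y\cup Z$ from $Y\setminus Z$ to $Z\setminus Y$. Its inner vertices lie in $Y\cap Z$. Its $t^2$ copies in $G^{\{Y,Z\}}_t$ thus form a subdivision of $K_{t,t}$. □

## 4. The tractable case

In this section $\mathcal H$ is definable and $c$-splitting, and its shapes have treewidth less than $t$. We first show that every connected shape in $\mathcal H$ can be cut into small pieces that are duplicable simultaneously. We then play a pebble game on these pieces.

### 4.1. Background

A *boundaried shape* is a shape with a distinguished tuple of distinct vertices. If $G$ and $G'$ have boundaries of the same length, then $G\oplus G'$ is obtained from $G\sqcup G'$ by identifying the boundaries. We write $mG$ for the sum of $m$ copies of $G$.

The shapes $G$ and $G'$ have the same *type* if, for all $K$,

$$K\oplus G\in\mathcal H\iff K\oplus G'\in\mathcal H .$$

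Replacing a boundaried part of a shape by another of the same type does not change the type of the whole. Since $\mathcal H$ is definable, there are finitely many types for each boundary length, and a bound on their number is computable from the sentence [5,6].

The types of each length thus form a finite semigroup under $\oplus$. Fix $\omega\ge1$ such that $\omega\tau$ is idempotent for every type $\tau$ of length less than $t$. The factorial of the bound will do.

If $K\oplus\omega G\in\mathcal H$ and the boundary has length less than $t$, then $K\oplus j\omega G\in\mathcal H$ for all $j\ge1$. Taking restrictions gives

$$K\oplus\omega G\in\mathcal H\ \Longrightarrow\ K\oplus mG\in\mathcal H\quad\text{for all } m\ge1. \tag{1}$$

We also use the product Ramsey theorem [8]. It states that, for given $d,m$ and a given number of colors, every coloring of $[n]^d$ with $n$ large enough is constant on a product of $d$ sets of size $m$.

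### 4.2. Families with small cells

**Lemma 4.1.** *Every nonempty connected $G=(V,E)$ in $\mathcal H$ has a duplicable family of nonempty connected sets that contains $V$ and whose cells have fewer than $c$ vertices.*

**Proof.** The family $\{V\}$ is duplicable, by closure under disjoint unions. Among the duplicable families of nonempty connected sets that contain $V$, choose $\mathcal L$ with the most cells. Suppose that some cell contains a set $U$ of $c$ vertices. By Lemma 3.3, the members that contain $U$ form a chain $\mathcal C$. Let $X$ be the smallest one.

Fix $m$, let $n$ be large, and put $F=G^{\mathcal L}_{n+\omega}$. For $\sigma\in[n+\omega]^{\mathcal C}$, let $X_\sigma$ be the union of the sets $\iota_s(X)$ over all $s$ that extend $\sigma$. It contains a single copy $U_\sigma$ of $U$. The sets $X_\sigma$ are pairwise disjoint and nonadjacent.

By Lemma 3.3, a neighbor of $X$ lies only in members that strictly contain $X$. So if $\sigma$ and $\sigma'$ differ only in the coordinate $X$, then $X_\sigma$ and $X_{\sigma'}$ are isomorphic copies attached to the same set of fewer than $t$ neighbors. Call such sets *twins*.

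We process the indices $\sigma\in[n]^{\mathcal C}$ one at a time, keeping the current shape in $\mathcal H$. When we reach $\sigma$, the set $X_\sigma$ is still unmodified, and so are its $\omega$ twins with $X$-coordinate greater than $n$. By (1), $X_\sigma$ is duplicable in the current shape. Hence some duplicable $Y_\sigma\subseteq X_\sigma$ splits $U_\sigma$, and we replace $Y_\sigma$ by $m$ copies. No edge meets two of the sets $Y_\sigma$, so at the end we have

$$F^Z_m\in\mathcal H,\qquad\text{where } Z=\textstyle\bigcup_\sigma Y_\sigma .$$

Color each $s\in[n]^{\mathcal L}$ by the set $\iota_s^{-1}(Z)\subseteq V$. Every color splits $U$. By the product Ramsey theorem, the color is a constant $Y$ on a product of sets of size $m$. The corresponding copies of $G$ form a restriction of $F$ isomorphic to $G^{\mathcal L}_m$, in which $Z$ consists of all copies of the vertices of $Y$. Lemma 3.2(2) now gives $G^{\mathcal L\cup\{Y\}}_m\in\mathcal H$.

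Some $Y$ is obtained for infinitely many $m$, and for this $Y$ the family $\mathcal L\cup\{Y\}$ is duplicable. Replacing $Y$ by its components gives a duplicable family with more cells than $\mathcal L$, a contradiction. □

### 4.3. The game

For entities $a$ of $D$ and $b$ of $D'$, write $(D,a)\preceq(D',b)$ if every feature in $\mathbf{CQ}(\mathcal H)$ that selects $a$ in $D$ also selects $b$ in $D'$.

**Proposition 4.2.** *The relation $\preceq$ can be decided in polynomial time.*

**Proof.** For a shape $G=(V,E)$ and a map $f:V\to\mathsf{dom}(D)$, let $\mathrm{At}(G,f)$ be the set of atoms over $\{x\}\cup V$ that satisfy two conditions:

- the atom becomes a fact of $D$ under $f$ and $x\mapsto a$;
- its variables from $V$ form an edge of $G$, or there is at most one of them.

Call $f$ *admissible* if every edge of $G$ arises from such an atom. A *reply* to $(G,f)$ is a map $g:V\to\mathsf{dom}(D')$ that, with $x\mapsto b$, turns all these atoms into facts of $D'$.

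If $f$ is admissible, then the conjunction of $\mathrm{At}(G,f)$ is a feature whose shape is $G$, up to the loss of isolated vertices. Conversely, a match of a feature in $D$ is an admissible map on its shape. Hence $(D,a)\preceq(D',b)$ if and only if every admissible pair $(G,f)$ with $G\in\mathcal H$ has a reply.

A *rule* consists of a boundaried shape $K$ and a set of *slots*. The shape has at most $c+t$ vertices and a boundary $\bar z$ of length less than $t$. A slot is a pair $(\bar y,\tau')$, where $\bar y$ is a tuple of fewer than $t$ distinct vertices of $K$ and $\tau'$ is an idempotent type of that length. Attach a shape of type $\tau'$ along $\bar y$ for every slot, and call the outcome $G$. The *result* of the rule is the type of $\omega G$. It is idempotent and does not depend on the attached shapes. There are finitely many rules up to isomorphism, and they depend only on $\mathcal H$.

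We compute the least sets of *available* pairs and *lost* triples that are closed under the following step. Take a rule with result $\tau$ and an admissible map $f$ on $K$ such that $(\tau',f(\bar y))$ is available for every slot. Then:

- $(\tau,f(\bar z))$ is available;
- $(\tau,f(\bar z),\bar b)$ is lost if, for every reply $g$ to $(K,f)$ with $g(\bar z)=\bar b$, there is a slot for which $(\tau',f(\bar y),g(\bar y))$ is lost.

This solves a pebble game whose states are the types: Spoiler chooses a rule and $f$, Duplicator answers with $g$, and Spoiler moves into a slot. There are polynomially many pairs, triples and maps, so the computation takes polynomial time.

**Claim 1.** *If $(\tau,\bar a)$ is available, then some admissible $(G,f)$ of type $\tau$ maps its boundary to $\bar a$. If $(\tau,\bar a,\bar b)$ is lost, then this pair can be chosen so that no reply maps the boundary to $\bar b$.*

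**Proof.** We use induction on the computation. For each slot, glue a witness for $(\tau',f(\bar y))$ to witnesses for all triples $(\tau',f(\bar y),\cdot)$ that have been found to be lost. The sum has type $\tau'$, because $\tau'$ is idempotent. Attach these sums to $K$, and take $\omega$ copies of the outcome with the same map on each. This is an admissible pair of type $\tau$.

If the step declares $(\tau,\bar a,\bar b)$ lost, then a reply with boundary $\bar b$ would restrict to a reply to $(K,f)$ with no lost slot. The step has excluded this. □

**Claim 2.** *If an admissible $(G,f)$ with $G\in\mathcal H$ has no reply, then $(\tau,(),())$ is lost for some type $\tau$ of shapes in $\mathcal H$ with empty boundary.*

**Proof.** The empty shape is handled by the rule with no vertices and no slots. Otherwise some component has no reply, so we may assume that $G=(V,E)$ is connected. Take $\mathcal L$ from Lemma 4.1. By Lemma 3.3, it forms a tree under inclusion.

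For $X\in\mathcal L$, define two shapes with boundary $N(X)$, listed in a fixed order:

- $G_X$ has the vertices $X\cup N(X)$ and the edges that meet $X$;
- $K_X$ is obtained from $G_X$ by deleting the children of $X$ and the edges that meet them.

The shape $K_X$ consists of one cell and the boundary, so it has at most $c+t$ vertices. It contains $N(Y)$ for every child $Y$, since distinct children are nonadjacent.

Working upwards, let $\tau_X$ be the result of the rule that consists of $K_X$ and the slots $(N(Y),\tau_Y)$ for the children $Y$. Two children may give the same slot. By idempotence, filling it once or several times produces the same type. Therefore $\tau_V$ is the type of $G^{\mathcal L}_\omega$, which belongs to $\mathcal H$.

By induction, every pair $(\tau_X,f(N(X)))$ is available. Also by induction, if $(\tau_X,f(N(X)),\bar b)$ is not lost, then $(G_X,f)$ has a reply with boundary $\bar b$. Indeed, there is such a reply on $K_X$ with no lost slot, and it extends to each $G_Y$ separately. Taking $X=V$ proves the claim. □

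By the two claims, $(D,a)\not\preceq(D',b)$ if and only if a triple of the form described in Claim 2 is lost. □

### 4.4. Separability and classification

The remaining step follows the method of [11,1].

**Proof of Theorem 3.1(1).** Compute $\preceq$ on the entities of $D$ and $D'$, and call two entities equivalent if they are related in both directions. If two equivalent training entities have different labels, then $(D,\lambda)$ is not separable.

Otherwise, list representatives $e_1,\dots,e_m$ of the classes of training entities so that $e_i\preceq e_j$ implies $i\le j$. The class $\mathbf{CQ}(\mathcal H)$ is closed under conjunction. It thus contains a feature $q_i$ that selects, in $D$ and $D'$, exactly the entities $e$ with $e_i\preceq e$. Label $e$ positively when

$$\sum_{i:\ e_i\preceq e}2^i\lambda(e_i)\ \ge\ 0 .$$

This is a linear threshold function of the statistic $(q_1,\dots,q_m)$. For an entity equivalent to $e_j$, the term with $i=j$ determines the sign, so the training labels are reproduced. The sum can be evaluated from $\preceq$ without constructing the features. □

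## 5. The intractable case

In this section $\mathcal H$ is a decidable regularizer that has unbounded treewidth or is not splitting.

### 5.1. Comparing two databases

Write $A\le B$ if every database with shape in $\mathcal H$ that maps to $A$ also maps to $B$. The lower bounds follow from this proposition.

**Proposition 5.1.** *There is an fpt algorithm that maps each instance of the clique problem to databases $A,B$, in such a way that $A\le B$ holds either exactly for the positive instances or exactly for the negative ones.*

**Proof of Theorem 3.1(2).** We may assume that $B$ is nonempty, by adding a fact over a fresh symbol. For a database $C$, let $C^\bullet$ extend $C$ with a new entity $e$ and the facts $O(e,d)$ for all $d\in\mathsf{dom}(C)$. Here $\eta$ and $O$ do not occur in $C$.

Suppose that $C\le C'$, that $C'$ is nonempty, and that $C^\bullet$ and $C'^\bullet$ are components of one database. Then any match of a feature in $\mathbf{CQ}(\mathcal H)$ can be *moved* from $C^\bullet$ to $C'^\bullet$, with the entity going to the entity. To see this, let $Q$ consist of the atoms that are mapped into $C$. Every other atom contains at most one variable of $Q$, so the shape of $Q$ is a restriction of the shape of the feature. Hence $Q\to C'$. Variables that are mapped into $\mathsf{dom}(C)$ but do not occur in $Q$ can be sent anywhere in $C'$.

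*Separability.* Take $D=(A\sqcup B)^\bullet\sqcup B^\bullet$, and give its two entities opposite labels. If $A\le B$, then $A\sqcup B\le B$. Matches can then be moved in both directions, and no feature distinguishes the entities. If instead $Q$ witnesses $A\not\le B$, then the feature

$$\eta(x)\wedge\exists\bar z\,\Big(Q(\bar z)\wedge\bigwedge_i O(x,z_i)\Big)$$

has the shape of $Q$ and selects only the first entity. So a polynomial algorithm for $\mathcal H$-Sep gives an fpt algorithm for the clique problem.

*Classification.* Apply Proposition 5.1 to two instances, obtaining $(A_1,B_1)$ and $(A_2,B_2)$ over disjoint schemas. Put $B=B_1\sqcup B_2$ and

$$D=(A_1\sqcup B)^\bullet\sqcup(A_2\sqcup B)^\bullet,\qquad D'=D\sqcup(A_1\sqcup A_2\sqcup B)^\bullet .$$

Call the three entities $e_1,e_2,e_3$, and give $e_1$ and $e_2$ opposite labels.

Suppose that $A_i\not\le B_i$ for exactly one $i$. Then $D$ is separable, as above. By moving matches, the features that select $e_3$ in $D'$ are exactly those that select $e_i$ in $D$. So $e_3$ must receive the label of $e_i$.

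A polynomial algorithm for $\mathcal H$-Cls, stopped at its time bound, therefore chooses between two clique instances. If exactly one is positive, it finds that one. We conclude as in [16]. An instance $(J,k)$ is positive if and only if one of $(J-v,k)$ and $(J[N(v)],k-1)$ is, where $v$ is any vertex. Choosing between these repeatedly leads to an equivalent trivial instance in at most $|V(J)|$ steps. □

It remains to prove Proposition 5.1. For a shape $F$, let $D_F$ be the database with one fact $R_e(v_1,\dots,v_\ell)$ for every edge $e=\{v_1,\dots,v_\ell\}$, where the symbols $R_e$ are distinct.

Grohe's theorem [9] concerns recursively enumerable classes of structures of bounded arity whose cores have unbounded treewidth. It states that deciding $A\to B$, for $A$ in such a class and with parameter $|A|$, is W[1]-hard under fpt reductions. Each $D_F$ is a core, and for $F\in\mathcal H$ we have $D_F\le B$ if and only if $D_F\to B$. This proves the proposition when $\mathcal H$ has unbounded treewidth.

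For the rest of the section, the shapes in $\mathcal H$ have treewidth less than $t$, where $t\ge2$, and $\mathcal H$ is not splitting.

### 5.2. Shapes that resist splitting

**Lemma 5.2.** *If $\mathcal H$ is not $c$-splitting, then there are a connected $F\in\mathcal H$ and a map $\mathrm{tag}:V(F)\to[c]$ such that every duplicable family of $F$ has a cell containing all $c$ tags.*

**Proof.** Let $G,X,U$ violate the definition. The components of $X$ are duplicable, so one of them contains $U$, and we may assume that $X$ is connected. We may also replace $G$ by the component that contains $X$. This does not change which subsets of $X$ are duplicable.

If $N(X)$ is empty, take $F=G$ and assign the tags bijectively on $U$. No duplicable set splits $U$, so we are done.

Otherwise let $F=G^X_{t^2}$, which is connected. Write $X_i$ and $U_i$ for the copies of $X$ and $U$. Assign the tags bijectively on each $U_i$ and arbitrarily elsewhere. Suppose that some duplicable family has no $U_i$ inside a cell. By Lemma 3.2(3), there is then a duplicable family of connected sets $Y_i$ such that $Y_i$ splits $U_i$.

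If $Y_i\subseteq X_i$, then Lemma 3.2 shows that $Y_i$ is duplicable in the $i$th copy of $G$, contrary to the choice of $U$. So every $Y_i$ contains a vertex of $N(X)$. Since $|N(X)|<t$, some $a\in N(X)$ belongs to $Y_i$ for at least $t$ indices $i$.

These sets $Y_i$ are nested, by Lemma 3.3. Let $Y$ be the smallest. For each of these indices, the connected set $X_i\cup\{a\}$ meets $Y$ in $a$ but is not contained in $Y$. Thus $X_i$ contains a neighbor of $Y$. It follows that $|N(Y)|\ge t$, which contradicts Lemma 3.3. □

### 5.3. Colorings and dualities

The next two lemmas are known; see [15] and [14], respectively. We include proofs because we need effective versions.

**Lemma 5.3.** *Every graph of treewidth less than $t$ can be colored with $t^{p+1}$ colors so that any $p$ colors induce a subgraph that has an elimination forest with at most $p$ levels.*

**Proof.** Add edges and order the vertices so that the earlier neighbors of each vertex form a clique of size less than $t$. Color greedily, so that each vertex differs from all vertices that it reaches by a descending path with between 1 and $p$ edges.

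Let $C$ be a connected set with at most $p$ colors, and let $v$ be its earliest vertex. A shortest path in $C$ from another vertex $u$ to $v$ is descending, since an inner local maximum would give a chord. It has fewer than $p$ edges, since otherwise it would contain $p+1$ colors. So $u$ and $v$ have different colors. Make $v$ a root and recurse on the components of $C-v$, which have fewer colors. □

**Lemma 5.4.** *Given $t$, a schema, and a finite set $\mathcal P$ of connected databases, one can compute a database $\Theta$ with two properties. No member of $\mathcal P$ maps to $\Theta$. Every database of treewidth less than $t$ to which no member of $\mathcal P$ maps has a homomorphism to $\Theta$.*

**Proof.** Let $p$ bound the number of elements in the members of $\mathcal P$. Consider a database that has an elimination forest with at most $p$ levels. Working upwards, fold together sibling subtrees that are isomorphic over their ancestors, and finally isomorphic trees. This maps the database to a subdatabase with at most $g$ elements, where $g$ is computable from $p$ and the schema.

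Let $C$ be the disjoint union of all databases with at most $g$ elements, up to isomorphism, to which no member of $\mathcal P$ maps. By connectivity, no member of $\mathcal P$ maps to $C$.

An element of $\Theta$ consists of a color $i\in[t^{p+1}]$ and, for every set $I\ni i$ of $p$ colors, a coordinate in $\mathsf{dom}(C)\cup\{\bot\}$. A tuple forms an $R$-fact if, for every $I$ that contains all its colors, its $I$-coordinates form an $R$-fact of $C$.

A homomorphism from a member of $\mathcal P$ to $\Theta$ would use colors from a single set $I$, and would project to $C$. This proves the first property. For the second, color the database by Lemma 5.3. For every $I$, the facts colored within $I$ map to $C$, and these maps supply the coordinates. Unspecified coordinates are set to $\bot$. □

### 5.4. The copies of a shape inside a query

We now show that the copies of $F$ in a database of bounded treewidth can be grouped into boundedly many tree-like families.

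Let $T$ be a rooted tree and $n\ge2$. A *$T$-forest* is a rooted forest in which each vertex lies *over* a node of $T$, with roots over the root and children over children. A *section* chooses one vertex over each node, respecting parents. The forest is *uniform* if each non-root node $y$ of $T$ is of one of two kinds:

- *thin*: every vertex over the parent of $y$ has exactly one child over $y$;
- *thick*: every vertex over the parent of $y$ has at least $n$ children over $y$.

**Lemma 5.5.** *Every $T$-forest has a collection of at most $n^{|T|-1}$ uniform subforests such that each section lies in one of them.*

**Proof.** The case of a single node is trivial. Otherwise, apply induction to the subtree $T_y$ of each child $y$ of the root. For every $y$, choose one of the resulting subforests $W_y$ and a number $m_y\in\{0,\dots,n-1\}$. There are at most $n^{|T|-1}$ such choices.

Each choice defines a subforest, as follows. Keep a root $z$ if, for all $y$, it has at least $n$ children in $W_y$ when $m_y=0$, and at least $m_y$ such children otherwise. In the first case keep all these children. In the second keep only the $m_y$th, in a fixed order. Keep also the descendants in $W_y$ of the retained children.

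These subforests are uniform. A given section lies in one of them: choose each $W_y$ to contain its part over $T_y$, and let $m_y$ be the rank of its vertex over $y$ among the children in $W_y$, or $0$ if that rank is at least $n$. □

**Lemma 5.6.** *Let $F$ be a connected shape with $p\ge2$ vertices, and put $M=t^{p(p+1)}p^pn^p$. Let $Q$ be a database of treewidth less than $t$ with a homomorphism $\kappa:Q\to D_F$. There are at most $M$ pairs $(T_j,W_j)$ with the following properties.*

1. *$T_j$ is an elimination tree of $F$ in which the subtree below each node is a connected set of $F$.*
2. *$W_j$ is a nonempty uniform $T_j$-forest on elements of $Q$, in which $z$ lies over $\kappa(z)$.*
3. *The homomorphisms $D_F\to Q$ are exactly the sections of the forests $W_j$.*
4. *If two elements of $W_j$ occur in a common fact of $Q$, then one is an ancestor of the other in $W_j$.*

**Proof.** Every homomorphism $h:D_F\to Q$ satisfies $\kappa(h(v))=v$, because the symbols $R_e$ are distinct. Color $Q$ by Lemma 5.3. For each set $I$ of $p$ colors, fix an elimination forest $E_I$ of the induced subgraph with at most $p$ levels.

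Assign to $h$ a set $I$ that contains the colors of its image, together with the function $\delta$ that gives the depth of each $h(v)$ in $E_I$. This divides the homomorphisms into at most $t^{p(p+1)}p^p$ groups. Fix a nonempty group.

If $Y\subseteq V(F)$ is connected, then so is $h(Y)$. It has a unique shallowest element in $E_I$, which is an ancestor of all the others. So $Y$ has a unique vertex of least $\delta$. Starting with $Y=V(F)$, make that vertex the root and recurse on the components of the remainder. This gives a tree $T$ that satisfies (1) and is the same for the whole group.

If $y'$ is above $y$ in $T$, then $h(y')$ is the ancestor of $h(y)$ at depth $\delta(y')$ in $E_I$. Thus $h(y)$ determines $h(y')$, and the images of the group form a $T$-forest $W$.

Every member of the group is a section of $W$. Conversely, every section is a homomorphism. Indeed, each edge of $F$ lies on a branch of $T$, and on that branch the section agrees with a member of the group.

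Suppose that two distinct elements $h(y)$ and $h'(y')$ occur in a common fact. Then $y$ and $y'$ are adjacent in $F$, so one of them, say $y'$, is above the other in $T$. The two elements are also in the ancestor relation in $E_I$. Comparing depths gives $h'(y')=h(y')$, which proves (4) for $W$.

Finally, apply Lemma 5.5 to $W$ and discard the empty subforests. □

### 5.5. The reduction

The idea is as follows. A database that maps to $A$ attaches a candidate set to each of its elements. To map to $B$, it must exhibit, in every copy of $F$, a choice of $c$ candidates that misses some point. A solution of a covering problem defeats this test. If there is no solution, a query might try to defeat the test by offering many alternative candidates. Lemmas 5.2 and 5.6 show that, somewhere in each copy, it cannot offer any.

**Proof of Proposition 5.1.** Consider a clique instance with $\nu$ vertices, at least one edge, and $k\ge3$. Put $c=\binom k2$.

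*A covering problem.* Identify $[c]$ with the pairs $\{i,j\}\subseteq[k]$, and write the vertices of the graph as bit strings of length $\lceil\log_2\nu\rceil$. Let $\Omega$ consist of the tuples $(i,j,j',\ell)$, where $i,j,j'\in[k]$ are distinct and $\ell$ is a bit position.

The family $\mathcal S_{\{i,j\}}$ has one subset of $\Omega$ for each assignment of adjacent vertices $w_i,w_j$ to $i,j$. For all $j'$ and $\ell$, this subset contains $(i,j,j',\ell)$ if bit $\ell$ of $w_i$ is 1, and $(i,j',j,\ell)$ if that bit is 0. It also contains the points obtained by exchanging the roles of $i$ and $j$.

Choose one set from each family. The point $(i,j,j',\ell)$ is missed exactly when the pairs $\{i,j\}$ and $\{i,j'\}$ assign to $i$ vertices whose $\ell$th bits are 0 and 1, respectively. So some choice covers $\Omega$ if and only if the graph has a $k$-clique.

*The fixed part of the construction.* Find a connected $F\in\mathcal H$, a map $\mathrm{tag}:V(F)\to[c]$ and a number $n\ge2$ such that

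$$\text{every family }\mathcal L\text{ with }F^{\mathcal L}_n\in\mathcal H\text{ has a cell containing all tags.}\tag{2}$$

They exist by Lemma 5.2, since $F$ has finitely many families and each non-duplicable one fails for all large $n$. They can be found by exhaustive search, since $\mathcal H$ is decidable. Let $M$ be as in Lemma 5.6.

A *channel* is a triple $(j,Y,U)$, where $j\in[M]$, the set $Y\subseteq V(F)$ is connected, and $U\subseteq Y$ has exactly one vertex with each tag. Introduce a unary symbol $P_\Gamma$ for every set $\Gamma$ of channels. Let $\mathcal P$ consist of all databases

$$D_F\cup\{P_{\Gamma_v}(v):v\in V(F)\}$$

for which no channel $(j,Y,U)$ belongs to $\Gamma_v$ for all $v\in Y$. Compute $\Theta$ from $\mathcal P$ by Lemma 5.4. Everything in this part depends only on $k$.

*The databases.* The elements of $A$ are the pairs $(v,S)$ with $v\in V(F)$ and $S\in\mathcal S_{\mathrm{tag}(v)}$. Each is marked by its own unary symbol $L_{v,S}$. A tuple forms an $R_e$-fact if its first components form that fact in $D_F$.

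The elements of $B$ are the tuples $(v,S,d,\Gamma,\varphi)$ such that:

- $(v,S)$ is an element of $A$;
- $P_\Gamma(d)$ is a fact of $\Theta$;
- $\varphi:\Gamma\to\Omega$ satisfies $\varphi(j,Y,U)\notin S$ for all $(j,Y,U)\in\Gamma$ with $v\in U$.

Such an element is marked by $L_{v,S}$. A tuple of elements forms an $R_e$-fact of $B$ if its components $v$ form that fact in $D_F$, its components $d$ form an $R_e$-fact of $\Theta$, and any two of its functions $\varphi$ agree on their common channels.

For some computable $f$, the number of elements is at most $f(k)\,\nu^2\lceil\log_2\nu\rceil^{f(k)}$. This is at most $f'(k)\,\nu^3$ for a computable $f'$. Since the arity is at most $r$, both databases can be constructed by an fpt algorithm.

**Claim 3.** *If some choice $S_1,\dots,S_c$ covers $\Omega$, then $A\not\le B$.*

**Proof.** Add the facts $L_{v,S_{\mathrm{tag}(v)}}(v)$ to $D_F$. The resulting database has shape $F$ and maps to $A$. Suppose that it maps to $B$, by

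$$v\mapsto(v,S_{\mathrm{tag}(v)},d_v,\Gamma_v,\varphi_v).$$

Then $D_F\cup\{P_{\Gamma_v}(v)\}_v$ maps to $\Theta$, so it is not in $\mathcal P$. Hence some channel $\gamma=(j,Y,U)$ belongs to $\Gamma_v$ for all $v\in Y$. Since $Y$ is connected, the point $\varphi_v(\gamma)$ is the same for all $v\in Y$. Since $U$ contains every tag, this point lies in none of $S_1,\dots,S_c$, a contradiction. □

**Claim 4.** *If no choice covers $\Omega$, then $A\le B$.*

**Proof.** Let $Q$ have its shape in $\mathcal H$, and let $z\mapsto(\kappa(z),S(z))$ be a homomorphism from $Q$ to $A$. Apply Lemma 5.6 to the $R_e$-facts of $Q$. Fix $j$, and let $\mathcal L$ consist of the subtrees of $T_j$ rooted at thick nodes.

We first check that $F^{\mathcal L}_n\in\mathcal H$. Choose one root of $W_j$. Below it, keep the unique child at each thin node and exactly $n$ children at each thick node. The sections of this tree are copies of $F$, by Lemma 5.6(3), and their union is isomorphic to $F^{\mathcal L}_n$.

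By Lemma 5.6(4), an $R_e$-fact of $Q$ meets this tree in a chain. If the chain is nonempty, it is contained in the image of $e$ under any section through its deepest element. So the union is a restriction of the shape of $Q$, and it belongs to $\mathcal H$.

By (2), some cell of $\mathcal L$ contains a set $U_j$ with exactly one vertex of each tag. Let $Y_j$ be the smallest set in $\mathcal L\cup\{V(F)\}$ that contains this cell, and let $y_j$ be its top node. Then $\gamma_j=(j,Y_j,U_j)$ is a channel.

All nodes strictly below $y_j$ on the paths to $U_j$ are thin. Each element $z^*$ of $W_j$ over $y_j$ therefore has exactly one descendant over each vertex of $U_j$, where $z^*$ counts as its own descendant. The sets $S(\cdot)$ of these $c$ descendants do not cover $\Omega$. Choose a point $u_j(z^*)$ that they miss.

For an element $z$ of $Q$, let $\Gamma(z)$ consist of the channels $\gamma_j$ such that $z\in W_j$ and $\kappa(z)\in Y_j$. For such a channel put $\varphi_z(\gamma_j)=u_j(z^*)$, where $z^*$ is the ancestor of $z$ over $y_j$ in $W_j$. This has two consequences.

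- If $\kappa(z)\in U_j$, then $\varphi_z(\gamma_j)\notin S(z)$.
- If two elements of a fact share the channel $\gamma_j$, then by Lemma 5.6(4) they have the same ancestor $z^*$, and hence the same value on $\gamma_j$.

Let $Q^+$ consist of the $R_e$-facts of $Q$ and the facts $P_{\Gamma(z)}(z)$. Every homomorphism $D_F\to Q$ is a section of some $W_j$, so it carries $\gamma_j$ on all of $Y_j$. Thus no member of $\mathcal P$ maps to $Q^+$, and Lemma 5.4 gives a homomorphism $\beta:Q^+\to\Theta$. Then

$$z\mapsto\big(\kappa(z),S(z),\beta(z),\Gamma(z),\varphi_z\big)$$

is a homomorphism from $Q$ to $B$. □

By the two claims, $A\le B$ if and only if the graph has no $k$-clique. This proves Proposition 5.1 and completes the proof of Theorem 3.1. □

## 6. Applying the criterion

### 6.1. Deciding the splitting property

**Theorem 6.1.** *Given $t$ and an MSO sentence that defines a regularizer $\mathcal H$ of treewidth less than $t$, one can decide whether $\mathcal H$ is splitting.*

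**Proof.** Compute $\omega$ as in Section 4.1. A set $Y$ is duplicable if and only if each of its components has fewer than $t$ neighbors and $G^Y_\omega\in\mathcal H$. Necessity follows from Lemmas 3.2 and 3.3. Sufficiency follows by applying (1) to one component at a time.

The shape $G^Y_\omega$ is obtained from $(G,Y)$ by an MSO transduction, which makes $\omega$ copies of the vertices in $Y$ and of the edges that meet $Y$. By backwards translation [6], duplicability is expressed by a computable MSO formula. We can therefore write a formula $\psi(U)$ stating that $G\in\mathcal H$ and that $U$ lies in a duplicable set none of whose duplicable subsets splits $U$. The class is splitting if and only if the sets that satisfy $\psi$ have bounded size.

The pairs $(G,U)$ of treewidth less than $t$ that satisfy $\psi$ are encoded by the trees accepted by a computable tree automaton, with one marked node for each vertex of $U$ [5,6]. By Parikh's theorem, the possible numbers of marked nodes form an effectively semilinear set. Its finiteness is decidable. □

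### 6.2. Examples

Lemmas 4.1 and 5.2 give a second form of the criterion, which is often easier to check.

**Corollary 6.2.** *A definable regularizer of bounded treewidth is splitting if and only if there is a constant $c$ such that each of its connected shapes has a duplicable family with cells of size less than $c$.*

All classes below are definable regularizers. For the minor-closed ones, definability follows from their finite lists of excluded minors.

*Treewidth and tree-depth* Take the subtrees of an elimination forest as $\mathcal L$. The cells are singletons, and $G^{\mathcal L}_n$ has an elimination forest in which each subtree is repeated $n$ times. This preserves the number of levels and the number of neighbors of each subtree. The classes of tree-depth at most $k$ and of treewidth at most $k$ are therefore splitting, in agreement with the known games.

*β-acyclicity* A shape is β-acyclic if its vertices can be ordered as $v_1,\dots,v_m$ so that, for each $i$, the edges through $v_i$ form a chain when intersected with $\{v_i,\dots,v_m\}$ [3]. Equivalently, every nonempty vertex set $W$ has a vertex whose edges form a chain when intersected with $W$. This is an MSO condition, and it implies treewidth less than $r$.

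Let $Y_i$ be the component of $v_i$ in $\{v_1,\dots,v_i\}$, and let $\mathcal L=\{Y_1,\dots,Y_m\}$. The cells are singletons. If $v_j$ is adjacent to $v_i$ and $j>i$, then $\mathcal L(v_j)\subseteq\mathcal L(v_i)$. So each copy of $v_i$ is adjacent to only one copy of $v_j$, and ordering the copies by index shows that $G^{\mathcal L}_n$ is β-acyclic. The class is therefore splitting.

*Bounded degree* Duplicating a set that has a neighbor makes the degree of that neighbor unbounded. In a class of bounded degree, only unions of components are therefore duplicable. Such a class is splitting exactly when its connected shapes have bounded size. In particular, the disjoint unions of paths are not splitting.

*Bounded pathwidth* Suppose that the class of pathwidth at most $k$ is splitting, where $k\ge1$. Apply Lemma 4.1 to a long path. If all chains in $\mathcal L$ have at most $d$ members, then the path has tree-depth at most $cd$. So longer paths yield arbitrarily long chains.

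Duplicate each member of such a chain three times. At every level, three disjoint connected copies are attached to a common neighbor. This raises the pathwidth by at least one. Otherwise each copy would fill some bag, and the middle one of these bags would separate the other two copies. Hence the pathwidth is unbounded, a contradiction.

*Planarity* Outerplanar shapes were treated in Example 3.1. For planar shapes of treewidth at most 3, take a large wheel $G$ with an edge $uv$, and let $X=V(G)\setminus\{u,v\}$. This set is duplicable, because gluing copies along an edge preserves planarity and treewidth. Since $G$ is 3-connected, every component of a nonempty proper subset of $X$ has at least three neighbors. Three copies of it would give a $K_{3,3}$ minor. So this class is not splitting.

Together with Theorem 3.1, these examples establish Table 1.

## 7. Final remarks

For bounded arity and definable regularizers, and assuming FPT ≠ W[1], we have determined when separability and classification are tractable. Efficient evaluation of the features is necessary but not sufficient. The language must also allow subqueries to be repeated at a fine enough scale, and when it does, a pebble game solves both problems. The lower bound for separability already holds with two training entities, so in the hard cases it persists under any bound on the dimension of the statistic.

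*Future work* Our lower bound uses a growing number of relation symbols, and we do not know whether the same criterion applies to a fixed schema. We also do not know whether every non-splitting class of bounded treewidth is NP-hard or PSPACE-hard. Finally, the dichotomy does not cover unbounded arity, so it does not settle the questions in [1] about fractional hypertree width and submodular width in that setting.

## References

[1] P. Barceló, A. Baumgartner, V. Dalmau, B. Kimelfeld, Regularizing conjunctive features for classification, J. Comput. Syst. Sci. 119 (2021) 97–124.

[2] P. Barceló, M. Romero, The complexity of reverse engineering problems for conjunctive queries, in: ICDT, 2017.

[3] J. Brault-Baron, Hypergraph acyclicity revisited, ACM Comput. Surv. 49 (2016).

[4] H. Chen, V. Dalmau, Beyond hypertree width: decomposition methods without decompositions, in: CP, 2005, pp. 167–181.

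[5] B. Courcelle, The monadic second-order logic of graphs I: recognizable sets of finite graphs, Inf. Comput. 85 (1990) 12–75.

[6] B. Courcelle, J. Engelfriet, Graph Structure and Monadic Second-Order Logic, Cambridge University Press, 2012.

[7] V. Dalmau, P.G. Kolaitis, M.Y. Vardi, Constraint satisfaction, bounded treewidth, and finite-variable logics, in: CP, 2002, pp. 310–326.

[8] R.L. Graham, B.L. Rothschild, J.H. Spencer, Ramsey Theory, 2nd ed., Wiley, 1990.

[9] M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side, J. ACM 54 (2007).

[10] Karthik C.S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, J. ACM 66 (2019).

[11] B. Kimelfeld, C. Ré, A relational framework for classifier engineering, in: PODS, 2017, pp. 5–20.

[12] B. Lin, A simple gap-producing reduction for the parameterized set cover problem, in: ICALP, 2019.

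[13] C.-H. Liu, Homomorphism counts in robustly sparse graphs, arXiv:2107.00874, 2021.

[14] J. Nešetřil, P. Ossona de Mendez, Grad and classes with bounded expansion III: restricted graph homomorphism dualities, Eur. J. Comb. 29 (2008) 1012–1024.

[15] M. Pilipczuk, S. Siebertz, Polynomial bounds for centered colorings on proper minor-closed graph classes, J. Comb. Theory, Ser. B 151 (2021) 111–147.

[16] A.L. Selman, P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP, Math. Syst. Theory 13 (1979) 55–65.

[17] T. Seppelt, An algorithmic meta theorem for homomorphism indistinguishability, arXiv:2402.08989, 2024.

[18] L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, in: STOC, 1973, pp. 1–9.
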